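\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vj}{\mathbf{j}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\cO}{\mathcal{O}}
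\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\od}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{Sharp and exponential convergence rates for minimizer-estimators in the moment-sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast solutions of the moment-sum-of-squares (SoS) hierarchy approach measures on the minimizers of a polynomial optimization problem. Schlosser proved a polynomial rate in the level $d$, which deteriorates with the growth exponent $\ell$ of the cost. We show that the exact worst-case rate is $((\log d)^4/d^2)^{1/\ell}$ for every rational $\ell\geq1$. A single measure serves for all moments of degree up to $d/2$, and for $\ell\geq 2$ our bound is sharp jointly in the level, the degree and the solver accuracy. We then show that this barrier disappears when the solution is selected, among the almost optimal points of the same relaxation, by bisection on one further matrix inequality. The rate in $d$ becomes independent of $\ell$. It is exponential if there are finitely many minimizers, and after a generic tilt of the cost this finiteness is not needed. In particular, the linear pseudo-moments then converge exponentially to a minimizer for every Archimedean problem, without any constraint qualification.
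\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy of Lasserre~\cite{Las} and Parrilo~\cite{Par} replaces a polynomial optimization problem (POP)
\begin{equation}\label{eq:pop}
f^\star:=\min_{\vx\in\bK}f(\vx),\qquad \bK=\{\vx\in\R^n: p_1(\vx)\geq0,\dots,p_m(\vx)\geq0\},
\end{equation}
by a sequence of semidefinite programs, indexed by a level $d$. Under the Archimedean condition their values converge to $f^\star$. Recovering the set $\bS^\star$ of minimizers is harder. Minimizers can be read off from a flat solution~\cite{HL}, and flatness is generic~\cite{Nie}, but it may fail at every level~\cite{BM2}. What remains in general is a theorem of Schweighofer~\cite{Schw}: the pseudo-moments of almost optimal solutions approach the moments of probability measures on $\bS^\star$.

Schlosser~\cite[Theorem 5.2]{Sch} made this quantitative, using the effective Positivstellensatz of Baldi and Mourrain~\cite{BM}. Suppose that $f-f^\star$ grows on $\bK$ at least like $\dist(\cdot,\bS^\star)^\ell$. For a solution of accuracy $\eps$ and a degree $r\geq\deg(f)$, his proof provides a probability measure on $\bS^\star$ that matches each pseudo-moment of order $|\ba|\leq r$ up to
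\begin{equation}\label{eq:old}
C|\ba|\Big(\eps^{1/\ell}+r^{12/5}\tbinom{n+r}{r}\,d^{-1/(2.5\,n\,\text{\L}\,\ell)}\Big),
\end{equation}
where \L{} is a \L{}ojasiewicz exponent of the constraints. Related estimates for generalized moment problems appear in~\cite{GM}.

Effective Positivstellens\"atze have since been improved~\cite{HVZ} and then made optimal. By results of Taveira Blomenhofer et al.~\cite{TB} and of Zhao and Gan~\cite{ZG}, the worst-case error in the \emph{value} has order
\[
\eta_d:=\frac{(\log d)^4}{d^2}.
\]
Inserting this into Schlosser's argument improves \eqref{eq:old} to $C_r(\eps+\eta_d)^{1/\ell}$, with a measure and an unspecified constant that depend on $r$. To our knowledge, this is the best general bound that follows from the literature. Like every bound obtained by such a substitution, it contains an $\ell$-th root and can therefore be arbitrarily slow.

We go beyond this bound in three ways. First, we construct one measure that works for all $|\ba|\leq d/2$, with an explicit dependence on $|\ba|$. For $\ell\geq2$ the error is at most $C\min\{1,|\ba|(\eps+\eta_d)^{1/\ell}\}$. Second, we prove a matching lower bound, which applies to all optimal solutions of a POP with a unique minimizer. Hence the $\ell$-th root is a true feature of optimal solutions, and no better Positivstellensatz can remove it. Third, and most importantly, we remove the root by selecting a different almost optimal point of the same relaxation. We ask that the cost stay small after reweighting by any sum of squares of degree at most $d/2$. Such points are found by bisection, without knowledge of $f^\star$. Their pseudo-moments converge at the rate $\eta_d$ for every $\ell$, and at a rate $e^{-cd}$ if $\bS^\star$ is finite. Both rates are optimal, the second up to the value of $c$. A generic tilt of the cost extends exponential convergence to arbitrary $\bS^\star$, and so frees the linear estimator of~\cite{Sch} from the assumption of a unique minimizer.

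Our main tool, Proposition~\ref{prop:key}, bounds the pseudo-moment of $h^2$ \emph{relative} to the size of $h$ on a slightly enlarged feasible set. Its proof has the architecture of~\cite{ZG}: a Krivine--Stengle identity, a multiplier that removes products of constraints, and a Chebyshev polynomial. The relative form of the estimate and its uniformity in the constraints are what lead to the new rates.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:select} describes the selection rule. Section~\ref{sec:main} contains the main theorem and its consequences for linear estimators. The lower bounds are in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} concludes. The technical estimates are proved in the appendix.

\section{Notation}

Vectors and sets of vectors are printed in bold. We write $\R[\bX]$ for the polynomials in $X_1,\dots,X_n$, $\R[\bX]_d$ for those of degree at most $d$, and $\Sigma$ for the sums of squares. Degree bounds need not be integers. The Euclidean norm is $\|\cdot\|$, and $|\ba|=\alpha_1+\dots+\alpha_n$. For a polynomial or power series $q$, the sum of the absolute values of its coefficients is $\|q\|_1$; this norm is submultiplicative. The Chebyshev polynomial of degree $N$ is $T_N$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $d$, $\eps$, $\ba$ or the linear form $L$ under consideration.

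\section{Preliminaries}\label{sec:prelim}

\subsection{The moment hierarchy}

For a tuple $\vg=(g_1,\dots,g_m)$ of polynomials let $\cK(\vg):=\{\vx:g_i(\vx)\geq0\text{ for all }i\}$, and let $\vg+\delta$ be the tuple of the $g_i+\delta$. With $g_0:=1$, the truncated quadratic module is
\[
\cQ_d(\vg):=\Big\{\sum_{i=0}^m\sigma_ig_i:\ \sigma_i\in\Sigma,\ \deg(\sigma_ig_i)\leq d\Big\},
\]
and $\cQ(\vg):=\bigcup_d\cQ_d(\vg)$. We denote by $\cL_d(\vg)$ the set of linear forms $L$ on $\R[\bX]_d$ with $L(1)=1$ that are non-negative on $\cQ_d(\vg)$. We do not distinguish a form from its restrictions. The moment relaxation of \eqref{eq:pop} at level $d$ is
\begin{equation}\label{eq:mom}
m_d^\star:=\inf\{L(f):L\in\cL_d(\vp)\}\leq f^\star .
\end{equation}
Throughout we assume the Archimedean condition, normalized as in~\cite{Sch}:
\begin{equation}\label{eq:arch}
\bK=\cK(\vp)\neq\emptyset\qquad\text{and}\qquad 1-\|\bX\|^2\in\cQ(\vp).
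\end{equation}
We put $\hat\vp:=(1-\|\bX\|^2,p_1,\dots,p_m)$. By \eqref{eq:arch}, $\cL_d(\vp)\subset\cL_{d-C}(\hat\vp)$ for large $d$.

\subsection{Positivstellens\"atze and \L{}ojasiewicz inequalities}

We use the following classical results.
\begin{enumerate}
\item \emph{Univariate positivity.} A univariate polynomial that is non-negative on $\R$ is a sum of squares. By the Markov--Luk\'acs theorem, one of degree $k$ that is non-negative on $[a,b]$ lies in $\cQ_{k+1}(t-a,b-t)$. Thus a polynomial inequality on $\R$ remains valid when we substitute a polynomial $q$ and apply $L\in\cL_d(\vg)$, provided the degrees fit. The same holds for an inequality on $[a,b]$ if $q-a$ and $b-q$ belong to the quadratic module.
\item \emph{Putinar's theorem}~\cite{Put}. If $R-\|\bX\|^2\in\cQ(\vg)$ for some $R$, then $\cQ(\vg)$ contains every polynomial that is positive on $\cK(\vg)$.
\item \emph{The Krivine--Stengle theorem}~\cite[Corollary 4.4.3]{BCR}. If $G\geq0$ on $\cK(\vg)$, then $\tau_1G=G^{2k}+\tau_2$ for some $k\geq1$, where $\tau_1,\tau_2$ are sums of terms $\sigma_I\prod_{i\in I}g_i$ with $\sigma_I\in\Sigma$.
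\item \emph{The finiteness theorem}~\cite[Theorem 2.7.2]{BCR}. A closed semialgebraic set is a finite union of sets of the form $\cK(\vg)$.
\item \emph{The \L{}ojasiewicz inequality}~\cite[Corollary 2.6.7]{BCR}. If $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^k\leq C|\varphi_1|$ for some $k\geq1$.
\end{enumerate}
The last result provides an exponent $\ell\geq1$ (called $\text{\L}_2$ in~\cite{Sch}) with
\begin{equation}\label{eq:growth}
\dist(\vx,\bS^\star)^\ell\leq C\,(f(\vx)-f^\star)\qquad\text{for }\vx\in\bK .
\end{equation}
We also apply it to $\max\{0,-p_1,\dots,-p_m\}$ and $\dist(\cdot,\bK)$ on the ball of radius $2$. Absorbing constants into the exponent, we obtain $M\geq1$ such that for all $\xi\in(0,\frac12]$
\begin{equation}\label{eq:near}
\text{each }\vx\in\cK(\hat\vp+\xi^M)\text{ admits }\vx'\in\bK\text{ with }\|\vx-\vx'\|\leq\xi\text{ and }|f(\vx)-f(\vx')|\leq\xi .
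\end{equation}

\section{Selecting almost optimal pseudo-moments}\label{sec:select}

A measure on $\bK$ with mean cost at most $f^\star$ is concentrated on $\bS^\star$. For pseudo-moments this fails, because a part with cost slightly below $f^\star$ can compensate for a part with larger cost. The second notion below excludes such compensation.

\begin{definition}\label{def:unif}
Let $\eps\geq0$ and $d\geq2\deg(f)$. A form $L\in\cL_d(\vp)$ is \emph{$\eps$-optimal} if $L(f)\leq f^\star+\eps$. It is \emph{uniformly $\eps$-optimal} if, for $t=f^\star+\eps$,
\begin{equation}\label{eq:lmi}
L(\sigma f)\leq t\,L(\sigma)\qquad\text{for all }\sigma\in\Sigma\text{ with }\deg(\sigma)\leq d/2 .
\end{equation}
\end{definition}

The forms considered in~\cite{Sch} satisfy $L(f)\leq m_d^\star+\eps$ and are therefore $\eps$-optimal. So are uniformly $\eps$-optimal forms, as $\sigma=1$ shows.

\paragraph{Computation by bisection}
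For fixed $t$, finding $L\in\cL_d(\vp)$ with \eqref{eq:lmi} is a semidefinite feasibility problem. It has the variables and constraints of \eqref{eq:mom}, and one further block that is smaller than the moment matrix. Feasibility is monotone in $t$. It holds for $t\geq f^\star$, by evaluation at a minimizer. For large $d$ it fails for $t<-\|f\|_1$, by Lemma~\ref{lem:simple}. After $\cO(\log(1/\eps))$ bisection steps we thus have a feasible $t$ such that $t-\eps$ is infeasible. Then $t<f^\star+\eps$, and \emph{every} solution for this $t$ is uniformly $\eps$-optimal.

Bounding $f^\star$ by testing sublevel sets for emptiness is an established idea, see~\cite{Par,AH}, and so is reweighting by squares, see~\cite{BKS}. Our interest is in the pseudo-moments that the feasible tests return.

\begin{rem}[Solutions that are automatically uniform]
An $\eps$-optimal form with $L(f^2)=L(f)^2$ is uniformly $\eps$-optimal, since the Cauchy--Schwarz inequality gives $L(\sigma(f-L(f)))=0$. If $F:=f-f^\star\in\cQ(\vp)$, this applies to all optimal solutions of \eqref{eq:mom} for large $d$. Indeed, with $B:=1+\|F\|_1$, Lemma~\ref{lem:simple} gives $BF(B-F)=F^2(B-F)+(B-F)^2F\in\cQ(\vp)$, and so $L(F^2)\leq BL(F)=0$.
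\end{rem}

\section{Convergence to optimal measures}\label{sec:main}

We begin with measures. The following is~\cite[Lemma 5.1]{Sch}, with a push-forward in place of a quadrature rule, so that the resulting measure does not depend on the degree.

\begin{lem}\label{lem:measure}
For every probability measure $\nu$ on $\bK$ there is a probability measure $\mu$ on $\bS^\star$ with
\[
\Big|\int\bX^\ba\od\nu-\int\bX^\ba\od\mu\Big|\leq C|\ba|\Big(\int (f-f^\star)\od\nu\Big)^{1/\ell}\qquad\text{for all }\ba\in\N^n .
\]
\end{lem}

\begin{proof}
Map $\vx\in\bK$ to its lexicographically smallest nearest point in $\bS^\star$. This map is semialgebraic, hence measurable. Let $\mu$ be the image of $\nu$. By \eqref{eq:tele}, $\bX^\ba$ is $|\ba|$-Lipschitz on $[-1,1]^n$, so the left-hand side is at most $|\ba|\int\dist(\cdot,\bS^\star)\od\nu$. Jensen's inequality and \eqref{eq:growth} finish the proof.
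\end{proof}

The passage to pseudo-moments rests on the next estimate, which is proved in Appendix~\ref{app:key}. Fix $n$, $m$, $r\geq2$ and $\Gamma\geq n+2$. We call $\vg=(g_1,\dots,g_m)$ \emph{admissible} if $g_1=1-\|\bX\|^2$ and all $g_i$ satisfy $\deg(g_i)\leq r$ and $\|g_i\|_1\leq\Gamma$.

\begin{prop}[Relative estimate]\label{prop:key}
There is a constant $C_0$, depending only on $n,m,r,\Gamma$, with the following property. Let $d\geq2$, $e^{-d/C_0}\leq\delta\leq1/d$ and $\delta\leq\rho\leq\Gamma$. Let $\vg$ be admissible, and let $h\in\R[\bX]_r$ satisfy $\|h\|_1\leq\Gamma$ and $|h|\leq\rho$ on $\cK(\vg+\delta)$. Then
\[
L(h^2)\leq\rho^2\cosh\Big(\frac{C_0\log^2(1/\delta)}{d}\Big)\qquad\text{for all }L\in\cL_d(\vg).
\]
\end{prop}

We use this in two regimes. For $\rho$ of order one it gives the rate $\eta_d$ of~\cite{TB,ZG}, here for constraints that may vary with $d$. For small $\rho$ it remains informative down to exponentially small scales.

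\begin{cor}\label{cor:key}
Fix in addition $A\geq1$ and $\omega>0$. There are $C,\gamma,d_1>0$ such that the following holds for all $d\geq d_1$, all admissible $\vg$ and all $L\in\cL_{d/4}(\vg)$.
\begin{enumerate}
\item[(i)] Let $\bZ$ be a non-empty compact subset of the unit ball such that every point of $\cK(\vg+d^{-A})$ is within distance $d^{-2}$ of $\bZ$. Then there is a probability measure $\nu$ on $\bZ$ with $|L(q)-\int q\od\nu|\leq C\eta_d\|q\|_1$ for all $q\in\R[\bX]_r$.
\item[(ii)] Let $e^{-\gamma d}\leq\xi\leq\frac12$ and $\xi\leq\rho\leq\Gamma$. If $h\in\R[\bX]_r$ satisfies $\|h\|_1\leq\Gamma$ and $|h|\leq\rho$ on $\cK(\vg+\xi^A)$, then $L(h^2)^{1/2}\leq2\rho\,\xi^{-\omega}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $\|q\|_1\leq1$ and $h:=q-\min_\bZ q-1$. Then $\|h\|_1\leq3$ and $|h|\leq1$ on $\bZ$. Hence $|h|\leq1+Cd^{-2}$ on $\cK(\vg+d^{-A})$. Proposition~\ref{prop:key} at level $d/4$, with $\delta=d^{-A}$, gives $|L(h)|\leq L(h^2)^{1/2}\leq1+C\eta_d$. Therefore $\min_\bZ q-L(q)\leq C\eta_d$. The probability measures on $\bZ$ define a compact convex subset of $\R[\bX]_r^*$. By separation, the distance of $L$ from this set in the dual norm is the supremum of $\min_\bZ q-L(q)$ over $\|q\|_1\leq1$.

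(ii) Take $\delta:=\min\{\xi^A,1/d\}$. For small $\gamma$ and large $d$, Proposition~\ref{prop:key} applies at level $d/4$. The claim follows from $\cosh x\leq e^x$ for $x\geq0$ and from
$\log^2(1/\delta)/d\leq A^2\gamma\log(1/\xi)+(\log d)^2/d$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:arch}, let $\ell\geq1$ satisfy \eqref{eq:growth}, and fix $\ell'>\ell$. There are $C,c,d_1>0$ with the following property. Let $d\geq d_1$, $\eps\in[0,\frac12]$ and $L\in\cL_d(\vp)$. In each case below there is a probability measure $\mu$ on $\bS^\star$ such that
\[
\Delta_\ba:=\Big|L(\bX^\ba)-\int\bX^\ba\od\mu\Big|
\]
satisfies the stated bound for all $|\ba|\leq d/2$ simultaneously.
\begin{enumerate}
\item[(a)] If $L$ is $\eps$-optimal, then
\[
\Delta_\ba\leq C\big(|\ba|(\eps+\eta_d)^{1/\ell}+|\ba|^2\eta_d\big).
\]
For $\ell\geq2$ we have $\Delta_\ba\leq C\min\{1,|\ba|(\eps+\eta_d)^{1/\ell}\}$.
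\item[(b)] If $L$ is uniformly $\eps$-optimal, then
\[
\Delta_\ba\leq C\big(|\ba|\,\eps^{1/\ell}+|\ba|^2\eta_d\big).
\]
\item[(c)] If $L$ is uniformly $\eps$-optimal and $\bS^\star$ is finite, then
\[
\Delta_\ba\leq C|\ba|\big(\eps^{1/\ell'}+e^{-cd}\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (a) and (b) we split $L$ into pieces of small variance and approximate each piece in bounded degree. The small variance then controls the higher moments. For (c) we show that polynomials vanishing on $\bS^\star$ are almost in the kernel of $L$.

We may assume $\ba\neq0$. In case (a) let $\vg:=\hat\vp$. In cases (b) and (c) let $\vg:=(\hat\vp,f^\star+\eps-f)$. These tuples are admissible for some $r,\Gamma$ that do not depend on $\eps$.

\begin{enumerate}
\item \emph{Splitting $L$.} Take $\psi_j$ and $\vz_j$ from Lemma~\ref{lem:partition} and put $a_j:=L(\psi_j^2)\geq0$. If $a_j=0$, then $L(\psi_j^2q)=0$ for $\deg(q)\leq d/2$ by Lemma~\ref{lem:simple}, and we discard this index. Otherwise let $L_j(q):=L(\psi_j^2q)/a_j$. Since $\deg(\psi_j^2)\leq d/4$, we have $L_j\in\cL_{3d/4}(\vp)$ and $L_j\in\cL_{d/4}(\vg)$. Let
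\[
\vm_j:=(L_j(X_1),\dots,L_j(X_n))\in[-1,1]^n,\qquad v_j:=L_j(\|\bX-\vm_j\|^2)\leq L_j(\|\bX-\vz_j\|^2).
\]
Lemmas~\ref{lem:partition} and~\ref{lem:simple} give
\begin{equation}\label{eq:split}
\Big|1-\sum_ja_j\Big|\leq\frac{C}{d^2},\qquad\Big|L(\bX^\ba)-\sum_ja_jL_j(\bX^\ba)\Big|\leq\frac{C}{d^2},\qquad\sum_ja_jv_j\leq\frac{C}{d^2}.
\end{equation}

\item \emph{Approximating the pieces.} In case (a) let $\bZ:=\bK$. In case (b) let
$\bZ:=\{\vx\in\bK:f(\vx)\leq f^\star+\eps+2d^{-2\ell}\}$.
By \eqref{eq:near} with $\xi=d^{-2\ell}$, the hypothesis of Corollary~\ref{cor:key}(i) holds with $A=2\ell M$. We obtain probability measures $\nu_j$ on $\bZ$ with
\[
\Big|L_j(q)-\int q\od\nu_j\Big|\leq C\eta_d\|q\|_1\qquad\text{for }q\in\R[\bX]_2 .
\]
In particular $\int\|\bX-\vm_j\|^2\od\nu_j\leq v_j+C\eta_d$.

\item \emph{Passing to high degree.} Expand $\bX^\ba$ at $\vm_j$ as in Lemma~\ref{lem:taylor}. On the affine part, $L_j$ and $\nu_j$ differ by at most $C|\ba|\eta_d$. Each of the $\binom{|\ba|}{2}$ remaining terms has absolute value at most $v_j$ under $L_j$, by Lemma~\ref{lem:simple}, and at most $v_j+C\eta_d$ under $\nu_j$. Hence $|L_j(\bX^\ba)-\int\bX^\ba\od\nu_j|\leq C|\ba|^2(v_j+\eta_d)$. By \eqref{eq:split}, the probability measure $\nu:=\sum_ja_j\nu_j/\sum_ja_j$ on $\bZ$ satisfies
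\begin{equation}\label{eq:nu}
\Big|L(\bX^\ba)-\int\bX^\ba\od\nu\Big|\leq C|\ba|^2\eta_d\qquad\text{for all }|\ba|\leq d/2 .
\end{equation}

\item \emph{Proof of (a) and (b).} In case (a), \eqref{eq:nu} applied to the monomials of $f$ gives $\int(f-f^\star)\od\nu\leq\eps+C\eta_d$. In case (b), the definition of $\bZ$ gives $\int(f-f^\star)\od\nu\leq\eps+2d^{-2\ell}$. Lemma~\ref{lem:measure} and \eqref{eq:nu} yield the two displayed bounds. For the last claim in (a), note that $\Delta_\ba\leq2$ by Lemma~\ref{lem:simple}, and that $\min\{1,|\ba|^2\eta_d\}\leq|\ba|\eta_d^{1/2}\leq|\ba|\eta_d^{1/\ell}$ if $\ell\geq2$.

\item \emph{Proof of (c).} Let $\bS^\star=\{\vx_1,\dots,\vx_k\}$. Fix polynomials $q_j$ with $q_j(\vx_j)=1$ that vanish at the other points of $\bS^\star$. The polynomials
\[
h_0:=1-\sum_jq_j^2\qquad\text{and}\qquad h_{j,i}:=q_j^2\,(X_i-x_{j,i})
\]
vanish on $\bS^\star$. Enlarge $r$ and $\Gamma$ as needed, and take $\gamma$ from Corollary~\ref{cor:key} for $A=M$ and $\omega=1/\ell-1/\ell'$. Uniform $\eps$-optimality persists when $\eps$ increases. It therefore suffices to prove $\Delta_\ba\leq C|\ba|\eps^{1/\ell'}$ for $\eps\geq e^{-\gamma d}$.

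Let $\vx\in\cK(\vg+\eps^M)$. The point $\vx'$ from \eqref{eq:near} has $f(\vx')\leq f^\star+3\eps$, so $\dist(\vx,\bS^\star)\leq C\eps^{1/\ell}$ by \eqref{eq:growth}. Thus each $h\in\{h_0,h_{j,i}\}$ satisfies $|h|\leq C\eps^{1/\ell}$ on $\cK(\vg+\eps^M)$. Corollary~\ref{cor:key}(ii) gives $L(h^2)^{1/2}\leq\beta:=C\eps^{1/\ell'}$. Now write
\[
\bX^\ba-\sum_j\vx_j^\ba q_j^2=\bX^\ba h_0+\sum_jq_j^2(\bX^\ba-\vx_j^\ba).
\]
By \eqref{eq:tele} and Lemma~\ref{lem:simple}, the value of $L$ on the right-hand side is at most $(1+k|\ba|)\beta$ in absolute value. The numbers $L(q_j^2)$ are non-negative, and their sum differs from $1$ by at most $\beta$. So there is a probability vector $(b_j)$ with $\sum_j|b_j-L(q_j^2)|\leq\beta$. The measure $\mu:=\sum_jb_j\delta_{\vx_j}$ satisfies $\Delta_\ba\leq(2+k|\ba|)\beta$.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}[Comparison to earlier bounds]
For fixed $\ba$, the rate in (a) is the one obtained by combining~\cite{Sch} with~\cite{ZG}. What (a) adds is the single measure and the dependence on $|\ba|$, which replaces the factor $|\ba|r^{12/5}\binom{n+r}{r}$ in \eqref{eq:old}. The rates in (b) and (c) are of a different kind: by Theorem~\ref{thm:lower}, optimal solutions of \eqref{eq:mom} violate (c) in general, and violate (b) when $\ell>1$. Under the linear independence constraint qualification the values converge like $d^{-4}$~\cite[Theorem 2.19]{TB}, and we do not claim that (a) and (b) are sharp within that class. Substituting this rate still yields only polynomial convergence, in contrast to (c) and to Corollary~\ref{cor:tilt} below.
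\end{rem}

\subsection{Exponential rates for the estimated minimizers}

The linear estimator of a form $L$ is $\vx(L):=(L(X_1),\dots,L(X_n))$.

\begin{cor}\label{cor:unique}
Assume \eqref{eq:arch} and $\bS^\star=\{\vx^\star\}$. Let $L_d$ be the form obtained at level $d$ by $d$ bisection steps, started from $[-\|f\|_1-1,\|f\|_1]$. Then $\|\vx(L_d)-\vx^\star\|\leq Ce^{-cd}$ for large $d$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(c) with $\eps=(2\|f\|_1+1)2^{-d}$ and $|\ba|=1$. Necessarily $\mu=\delta_{\vx^\star}$.
\end{proof}

\paragraph{Case of multiple minimizers}
With several minimizers, $\vx(L)$ may approach a convex combination of them, see~\cite[Section 5.1]{Sch}. We break the tie by a linear term. For almost every $\va\in\R^n$, the function $\vx\mapsto\va^T\vx$ has a unique minimizer $\vx_\va$ on $\bS^\star$. Indeed, each minimizer is a supergradient of the concave function $\va\mapsto\min_{\bS^\star}\va^T\vx$, which is differentiable almost everywhere. The next result shows that an exponentially small tilt suffices.

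\begin{cor}\label{cor:tilt}
Assume \eqref{eq:arch}, with $\bS^\star$ of any dimension, and let $\va$ be as above. There are $C,\theta,\gamma>0$ such that for all large $d$ and all $\lambda\in[e^{-\gamma d},\frac12]$ the following holds. If $L\in\cL_d(\vp)$ is uniformly $\lambda^2$-optimal for the cost $f+\lambda\va^T\bX$, then
\[
|L(\bX^\ba)-\vx_\va^\ba|\leq C|\ba|\lambda^\theta\qquad\text{for all }|\ba|\leq d/2 .
\]
In particular, $\lambda=e^{-\gamma d}$ gives $\|\vx(L)-\vx_\va\|\leq Ce^{-\gamma\theta d}$.
\end{cor}

\begin{proof}
The minimum of the tilted cost is at most $f^\star+\lambda\va^T\vx_\va$. Hence $L\in\cL_{d/4}(\vg)$ for
\[
\vg:=\big(\hat\vp,\ f^\star+\lambda^2-f-\lambda\va^T(\bX-\vx_\va)\big).
\]
Let $\xi:=\lambda^2$ and $\vx\in\cK(\vg+\xi^M)$. The point $\vx'\in\bK$ from \eqref{eq:near} satisfies
\[
f(\vx')-f^\star+\lambda\va^T(\vx'-\vx_\va)\leq C\lambda^2 .
\]
Since $f(\vx')\geq f^\star$ and $\bK$ is bounded, both $\va^T(\vx'-\vx_\va)$ and $f(\vx')-f^\star$ are at most $C\lambda$. The maximum of these two functions is non-negative on $\bK$ and vanishes only at $\vx_\va$. By the \L{}ojasiewicz inequality, $\|\vx-\vx_\va\|\leq C\lambda^{2\theta}$ for some $\theta\in(0,\frac12]$. Corollary~\ref{cor:key}(ii), with $A=M$ and $\omega=\theta/2$, gives $L((X_i-x_{\va,i})^2)^{1/2}\leq C\lambda^\theta$ for all $i$, provided $\gamma$ is small. The claim follows from \eqref{eq:tele} and Lemma~\ref{lem:simple}.
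\end{proof}

The constant $\gamma$ depends on the POP and on $\va$. The choice $\lambda=e^{-d/\log d}$ requires no knowledge of it and gives the rate $e^{-\theta d/\log d}$.

\section{Sharpness of the convergence rates}\label{sec:sharp}

Our lower bounds use an explicit linear form on $\R[u,v]$ under which $u$ and $v$ are positive while $uv$ is negative. This sign pattern underlies the examples of Jacobi and Prestel~\cite{JP}. Enforcing positivity by rapidly growing moments is also classical, see~\cite{Fri}.

\begin{lem}\label{lem:Lambda}
Let $D\in\N$ and $0<\lambda\leq10^{-12D-9}$, and define $\Lambda(u^iv^j):=(-1)^{ij}\lambda^{i+j}10^{i^2+j^2}$. Then $\Lambda(gq^2)\geq0$ for all $q\in\R[u,v]_D$ and all
\[
g\in\{1,\ \ u,\ \ v,\ \ \tfrac12-u-v,\ \ -\lambda^2-uv,\ \ -\lambda^2-uv-u^3-v^3\}.
\]
\end{lem}

\begin{proof}
Let $q_\ba$ be the coefficients of $q$. For $\bg\in\N^2$ put $E_\bg:=\sum_\ba q_\ba^2\lambda^{|2\ba+\bg|}10^{\|2\ba+\bg\|^2}$. The matrix of the quadratic form $q\mapsto(-1)^{\gamma_1\gamma_2}\Lambda(u^{\gamma_1}v^{\gamma_2}q^2)$ has positive diagonal. After scaling the diagonal to $1$, the entry at $(\ba,\bb)$ has absolute value $10^{-\|\ba-\bb\|^2}$. Since $\sum_{\vj\in\Z^2\setminus\{0\}}10^{-\|\vj\|^2}<\frac12$, we get
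\[
\tfrac12E_\bg\leq(-1)^{\gamma_1\gamma_2}\Lambda(u^{\gamma_1}v^{\gamma_2}q^2)\leq\tfrac32E_\bg .
\]
The claims now follow from $E_{(1,1)}\geq100\lambda^2E_{(0,0)}$, from
\[
E_{(1,0)}\leq\lambda10^{4D+1}E_{(0,0)}\leq\tfrac1{12}E_{(0,0)},\qquad E_{(3,0)}\leq\lambda^310^{12D+9}E_{(0,0)}\leq\lambda^2E_{(0,0)},
\]
and from the same bounds with $u$ and $v$ exchanged.
\end{proof}

\subsection{Optimal solutions of the moment relaxation}

\begin{thm}\label{thm:lower}
Let $\ell\geq1$ be rational. There is a POP in five variables that satisfies \eqref{eq:arch}, has the unique minimizer $(1,0,0,0,0)$, and has $\ell$ as the least exponent in \eqref{eq:growth}, such that for some $c>0$ and all large $d$ the following holds.
\begin{enumerate}
\item[(i)] Every $L\in\cL_d(\vp)$ with $L(f)\leq m_d^\star+c\eta_d$, in particular every optimal solution, satisfies
\[
1-L(X_1^k)\geq c\min\{1,k\,\eta_d^{1/\ell}\}\qquad\text{for }1\leq k\leq d/2 .
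\]
\item[(ii)] For every $\eps\in(0,\frac12]$ there is $L\in\cL_d(\vp)$ with $L(f)\leq m_d^\star+\eps$ and
\[
1-L(X_1^k)\geq c\min\{1,k(\eps+\eta_d)^{1/\ell}\}\qquad\text{for }1\leq k\leq d/2 .
\]
\end{enumerate}
\end{thm}

A gap of order $\eta_d$ in the value is known from~\cite{TB,ZG}, for examples with infinitely many minimizers. By itself such a gap forces only a moment error of order $\eta_d$. Step 2 below establishes the gap for a variant with a unique minimizer. Steps 3 and 4 show that the gap can only be exploited by moving a fixed fraction of the mass to distance $\eta_d^{1/\ell}$.

\begin{proof}
\begin{enumerate}
\item \emph{The POP.} Write $\ell=a/b$ with positive integers $a,b$. We use the affine coordinates $s:=1-X_1-\dots-X_5$ and $(y,u,v,z):=(X_2,\dots,X_5)$, and we put $\Xi:=s+y+u+v+z=1-X_1$. The cost and the constraints are
\[
f:=s+u+v-\tfrac12y,\qquad \vp:=\big(s,\,y,\,u,\,v,\,z,\ 1-\Xi,\ \pm(y^b-z^a),\ \chi\big),
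\]
where $\chi:=(s-y)(s^2+y^9)-uv$. For $q\in\{\Xi,y,u,v,z\}$ we have $q,1-q\in\cQ_1(\vp)$, hence $q-q^2\in\cQ(\vp)$. The sum of these five polynomials and $s$ is $1-\|\bX\|^2$, so \eqref{eq:arch} holds.

On $\bK$ we have $y=z^\ell$, and $\chi\geq0$ forces $s\geq y$. Thus $f\geq\frac14(s+y)+u+v$ on $\bK$. It follows that $f^\star=0$, that the only minimizer is the point with $\Xi=0$, and that \eqref{eq:growth} holds. The feasible points
\begin{equation}\label{eq:curve}
(s,y,u,v,z)=(t,t,0,0,t^{1/\ell}),\qquad0\leq t\leq3^{-\ell},
\end{equation}
have cost $t/2$, so no smaller exponent is possible.

\item \emph{The gap in the value.} Let $\tau:=c_1\eta_d$, with $c_1>0$ to be chosen. Take $\Lambda$ from Lemma~\ref{lem:Lambda} with $\lambda:=\tau^5$ and $D:=\lfloor\frac13\log_{10}(1/\tau)\rfloor$. For large $d$ the hypothesis of the lemma holds, and $10^{2D+2}\leq1/\tau$. Hence
\begin{equation}\label{eq:small}
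|\Lambda(u^iv^j)|\leq\tau^{4(i+j)}\qquad\text{for }i+j\leq2D+2 .
\end{equation}
In this step we substitute $y=\tau$ and $z=\tau^{1/\ell}$ in all polynomials. For a polynomial $q(s,u,v)$, let $L_0(q)$ be the value of $\Lambda$ on the part of $q(0,u,v)$ of degree at most $2D+2$. Let $\nu$ be the uniform probability measure on $[2\tau,\frac12]\times[\tau^3,\tau^2]^2$. We claim that
\[
\tilde L(q):=\frac{L_0(q)+\tau^2\int q\od\nu}{1+\tau^2}
\]
belongs to $\cL_d(\vp)$. The constraints in $y,z$ alone have become non-negative constants. Each $g\in\{1,s,u,v,1-\Xi,\chi\}$ is at least $\tau^3$ on the support of $\nu$. So it suffices to show $L_0(gq^2)\geq-\tau^5$ for these $g$ and for all $q$ with $\deg(q)\leq d$ and $\int q^2\od\nu=1$.

Map the three intervals affinely and increasingly onto $[-1,1]$. The point $s=0$ and all complex $u,v$ with $|u|,|v|\leq\tau^3$ land within distance $C\tau$ of $-1$. By Laplace's integral formula, the Legendre polynomial of degree $j$ is bounded at $\zeta\in\mathbb C$ by $(|\zeta|+|\zeta^2-1|^{1/2})^j$. Expanding $q$ in the orthonormal Legendre basis and using the Cauchy--Schwarz inequality, we get
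\[
|q(0,u,v)|\leq R:=(d+1)^3e^{C_1d\sqrt\tau}\qquad\text{for }|u|,|v|\leq\tau^3,
\]
with an absolute constant $C_1$. By Cauchy's estimate, the coefficients of degree $j$ of $\bar q:=q(0,u,v)$ are at most $R\tau^{-3j}$ in absolute value.

Let $q_0$ be the part of $\bar q$ of degree at most $D$, and let $\bar g:=g(0,u,v)$. Then $\deg(\bar g)\leq2$ and $\|\bar g\|_1\leq3$. Moreover $\bar g$ is a non-negative combination of the polynomials in Lemma~\ref{lem:Lambda}; note that $\bar\chi=-\lambda^2-uv$. So $L_0(\bar gq_0^2)=\Lambda(\bar gq_0^2)\geq0$. The polynomial $\bar g(\bar q^2-q_0^2)$ has no terms of degree at most $D$, and its coefficients of degree $j$ are bounded by $3(j+1)^2R^2\tau^{-3j}$. With \eqref{eq:small} we obtain
\[
L_0(gq^2)\geq-3R^2\sum_{j>D}(j+1)^3\tau^j\geq-R^2\tau^{D/2}.
\]
For large $d$ we have $\tau^{D/2}\leq\exp(-\frac14\log^2d)$, while $R^2=(d+1)^6\exp(2C_1\sqrt{c_1}\log^2d)$. Choosing $2C_1\sqrt{c_1}=\frac18$ proves the claim. Since $L_0(f)=20\lambda-\tau/2$, we conclude
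\begin{equation}\label{eq:gap}
m_d^\star\leq\tilde L(f)\leq-c_1\eta_d/3 .
\end{equation}

\item \emph{A weight concentrated at the minimizer.} Let $L\in\cL_d(\vp)$. For a constant $\theta>0$, to be fixed in Step 4, let $N:=\lceil(\theta\eta_d)^{-1/(2\ell)}\rceil$ and $\zeta:=N^{-2}$. Then $\zeta^\ell\leq\theta\eta_d$, $\zeta\geq c\eta_d^{1/\ell}$ and $N=\cO(d/\log^2d)$. The Fej\'er polynomial $F(t):=(1-T_N(1-2t))/(2N^2t)$ satisfies
\[
F(\sin^2\phi)=\frac{\sin^2(N\phi)}{N^2\sin^2\phi}=1-\frac{2}{N^2}\sum_{i,j=1}^N\sin^2((i-j)\phi).
\]
Hence $0\leq F\leq1$, $tF\leq\zeta$ and $1-F\leq t/\zeta$ on $[0,1]$. Put $P:=F(\Xi)^a$. We claim that
\begin{equation}\label{eq:yP}
L(yP^2)\leq2\theta\eta_d .
\end{equation}
All certificates used for this have degree $\cO(N)=o(d)$. The function $t^{2b}$ lies above its tangents, and $L$ vanishes on multiples of $y^b-z^a$ of degree $o(d)$. Further, $z^{2a}\leq\zeta^{2a}+z^{2a+1}/\zeta$ on $[0,1]$. Finally, $\Xi^{2a+1}-z^{2a+1}$ is the product of $\Xi-z\in\cQ_1(\vp)$ and a non-negative binary form in $(\Xi,z)$, which is a sum of squares. Therefore
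\[
L(yP^2)^{2b}\leq L(y^{2b}P^{4b})=L(z^{2a}P^{4b})\leq\zeta^{2a}L(P^{4b})+\zeta^{-1}L\big(\Xi^{2a+1}F(\Xi)^{4ab}\big)\leq2\zeta^{2a},
\]
where the last step uses $4ab\geq2a+1$. This proves \eqref{eq:yP}.

\item \emph{Proof of (i).} By \eqref{eq:gap} we may assume $L(f)\leq-c_1\eta_d/4$. Apply Corollary~\ref{cor:key}(i) with $\vg=\hat\vp$ and $\bZ=\bK$ to the forms $L(\sigma\,\cdot)/L(\sigma)$, and use Lemma~\ref{lem:simple} if $L(\sigma)=0$. This gives a constant $B\geq c_1$ such that $G:=f+B\eta_d$ satisfies $L(\sigma G)\geq0$ for all $\sigma\in\Sigma$ of degree at most $d/2$. The same corollary gives $m_d^\star\geq-B\eta_d$. With $\kappa:=c_1/(4B)$ we have $L(G)\leq(1-\kappa)B\eta_d$.

Choose $J=\cO(\log d)$ with $(1+\kappa)^{1-J}\leq d^{-3}$. Then $t^2\leq1+\kappa+d^{-3}t^{2J}$ on $\R$, and $\deg(P^{2J})=o(d)$. Also $|L(GP^{2J})|\leq\|G\|_1L(P^{2J})\leq C$. Since $G-B\eta_d+y/2\in\cQ_1(\vp)$, we obtain
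\[
B\eta_dL(P^2)-\tfrac12L(yP^2)\leq L(GP^2)\leq(1+\kappa)L(G)+Cd^{-3}\leq(1-\kappa^2)B\eta_d+Cd^{-3}.
\]
Fix $\theta:=\kappa^2B/4$. By \eqref{eq:yP}, $L(1-P^2)\geq\kappa^2/2$ for large $d$. On $[0,1]$ we have
\[
1-(1-t)^k\geq\tfrac12\min\{1,k\zeta\}\min\{1,t/\zeta\}\geq\tfrac1{4a}\min\{1,k\zeta\}\big(1-F(t)^{2a}\big).
\]
Substituting $t=\Xi$ and applying $L$ gives $1-L(X_1^k)\geq\frac{\kappa^2}{8a}\min\{1,k\zeta\}$, which proves (i).

\item \emph{Proof of (ii).} If $\eps\leq2B\eta_d$, apply (i) to any $L$ with $L(f)\leq m_d^\star+\min\{\eps,c\eta_d\}$ and decrease the constant. Otherwise $m_d^\star+\eps\geq\eps/2$, and evaluation at the point \eqref{eq:curve} with $t=3^{-\ell}\eps$ has the required properties, because there $\Xi\geq\eps^{1/\ell}/3$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Uniformly optimal forms}

For finite sets described by equations, the truncated pseudo-moments are exact from some level on~\cite{LLR}. The next proposition shows that this does not carry over to Theorem~\ref{thm:main}(c), even when $\bK$ is a triangle.

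\begin{prop}\label{prop:lower}
Let $\eps=0$ and $|\ba|=1$. In Theorem~\ref{thm:main}(b), $\eta_d$ cannot be replaced by $o(\eta_d)$. In Theorem~\ref{thm:main}(c), $e^{-cd}$ cannot be replaced by a sequence that decays faster than every exponential.
\end{prop}

\begin{proof}
For (b), take the constraints of Theorem~\ref{thm:lower} and the cost $0$. Then $\bS^\star=\bK$ and every feasible form is uniformly $0$-optimal. By \eqref{eq:gap}, $\tilde L$ takes a value of at most $-c_1\eta_d/3$ on a fixed affine function that is non-negative on $\bK$.

For (c), minimize $uv+u^3+v^3$ subject to $u,\,v,\,\frac12-u-v\geq0$. Condition \eqref{eq:arch} holds as in Step 1 above, and the origin is the only minimizer. By Lemma~\ref{lem:Lambda} with $D=d$ and $\lambda=10^{-12d-9}$, the form $\Lambda$ is feasible and satisfies \eqref{eq:lmi} with $t=-\lambda^2<f^\star$. Its linear pseudo-moment is $\Lambda(u)=10^{-12d-8}$.
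\end{proof}

\section{Conclusion}\label{sec:concl}

Optimal solutions of the moment relaxation approach optimal measures at the worst-case rate $\eta_d^{1/\ell}$. For $\ell\geq2$, Theorems~\ref{thm:main} and~\ref{thm:lower} also determine the joint dependence on the degree of the moment and on the solver accuracy. The slow rate comes from minimizing the mean cost. The uniformly optimal points of the same relaxation converge at the rate $\eta_d$ in general, and exponentially if there are finitely many minimizers or if the cost is tilted. On the POP of Theorem~\ref{thm:lower}, the linear estimator of every optimal solution has error of order $\eta_d^{1/\ell}$, while $d$ feasibility problems of essentially the same size reduce the error to $Ce^{-cd}$.

Two limitations remain. Our constants come from the Krivine--Stengle theorem and from \L{}ojasiewicz inequalities, so they are not explicit and the results are asymptotic. Also, we do not know whether the factor $|\ba|^2$ is needed in Theorem~\ref{thm:main}(b), or in Theorem~\ref{thm:main}(a) for $\ell<2$.

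\appendix
\section*{Appendix}

\section{Elementary bounds for pseudo-moments}

The two lemmas of this section are standard.

\begin{lem}\label{lem:simple}
Let $1-\|\bX\|^2\in\cQ_{d_0}(\vg)$. Then $\|q\|_1\pm q\in\cQ_{\deg(q)+d_0}(\vg)$ for all $q\in\R[\bX]$. For $L\in\cL_d(\vg)$ and $\sigma\in\Sigma$ we have
\[
|L(q\sigma)|\leq\|q\|_1L(\sigma)\qquad\text{and}\qquad|L(\bX^\ba h_1h_2)|\leq L(h_1^2)^{1/2}L(h_2^2)^{1/2},
\]
provided that $\deg(q\sigma)+d_0\leq d$ and $|\ba|+2\max_i\deg(h_i)+d_0\leq d$, respectively.
\end{lem}

\begin{proof}
Since $1-X_i^2\in\cQ_{d_0}(\vg)$, telescoping gives $1-\bX^{2\bb}\in\cQ_{2|\bb|-2+d_0}(\vg)$. Split $\ba=\bb+\bg$ with $|\bb|,|\bg|\leq\lceil|\ba|/2\rceil$. The identity
\[
2(1\pm\bX^\ba)=(\bX^\bb\pm\bX^\bg)^2+(1-\bX^{2\bb})+(1-\bX^{2\bg})
\]
gives the first two claims. The third is the Cauchy--Schwarz inequality for $\bX^\bb h_1$ and $\bX^\bg h_2$, combined with $L(\bX^{2\bb}h_1^2)\leq L(h_1^2)$ and $L(\bX^{2\bg}h_2^2)\leq L(h_2^2)$.
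\end{proof}

\begin{lem}\label{lem:taylor}
Let $\vz\in[-1,1]^n$ and $\bX^\ba=X_{i_1}\cdots X_{i_k}$. Then
\begin{equation}\label{eq:tele}
\bX^\ba-\vz^\ba=\sum_{j=1}^kX_{i_1}\cdots X_{i_{j-1}}(X_{i_j}-z_{i_j})z_{i_{j+1}}\cdots z_{i_k}.
\end{equation}
Moreover, $\bX^\ba-\vz^\ba$ is a linear combination, with coefficients in $[-1,1]$, of $k$ terms $X_i-z_i$ and $\binom k2$ terms $\bX^\bb(X_i-z_i)(X_{i'}-z_{i'})$ with $|\bb|\leq k-2$.
\end{lem}

\begin{proof}
The sum in \eqref{eq:tele} telescopes. Apply it once more to each factor $X_{i_1}\cdots X_{i_{j-1}}$.
\end{proof}

\section{Proof of the relative estimate}\label{app:key}

Constants in this section depend only on $n,m,r,\Gamma$. We first construct a multiplier that moves products of constraints into the quadratic module. A multiplier of the same size, with analytic certificates, is constructed in~\cite[Section 5]{ZG} from Newman's rational approximation~\cite{New}. We use a product with geometrically spaced scales in the same spirit, and obtain polynomial certificates.

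\begin{lem}\label{lem:weight}
Let $\vg$ be admissible and $0<\delta\leq\frac12$. There is $w\in1+\Sigma$ with $\|w\|_1\leq\exp(C\log^2(1/\delta))$ and
\[
w\prod_{i\in I}(g_i+\delta)\in\cQ_{C\log(1/\delta)}(\vg)\qquad\text{for all }I\subset\{1,\dots,m\}.
\]
\end{lem}

\begin{proof}
Let $J:=\lceil\log_4(\Gamma/\delta)\rceil$ and $b_i(t):=1+t^2/(4^i\delta^2)$. Put
\[
V:=\prod_{j=0}^{J-1}b_{2j},\qquad W:=\prod_{j=0}^{J-1}b_{2j+1},\qquad U:=(1+t/\delta)\,W .
\]
The ratios $b_i/b_{i+1}$ lie in $[1,4]$ and do not increase with $i$. Their product over $i<2J$ is $b_0/b_{2J}$, and their product over even $i<2J$ is $V/W$. Hence $b_0/b_{2J}\leq(V/W)^2\leq4b_0/b_{2J}$. On $[0,\Gamma]$ we have $1\leq b_{2J}\leq2$ and $b_0\leq(1+t/\delta)^2\leq2b_0$. It follows that $V/2\leq U\leq2V$ on $[0,\Gamma]$.

Write $U_i,V_i,W_i$ for the compositions with $g_i$, so that $V_i,W_i\in1+\Sigma$. Since $\Gamma-g_i\in\cQ_{r+2}(\vg)$ by Lemma~\ref{lem:simple}, we get
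\[
U_i-V_i/2,\quad 2V_i-U_i\ \in\ \cQ_{CJ}(\vg).
\]
By Putinar's theorem there is $k=k(m)$ such that all products $\prod_{i\in I}Y_i$ lie in the quadratic module generated by the $Y_i-\frac12$ and $2-Y_i$, truncated at degree $2k+1$. This module is Archimedean because it contains each $4-Y_i^2$. Substitute $Y_i=U_i/V_i$ and clear denominators. This gives
\[
\prod_{i=1}^mV_i^{2k+1}\prod_{i\in I}\frac{U_i}{V_i}\in\cQ_{CJ}(\vg).
\]
Multiplying by the sum of squares $\delta^{|I|}\prod_{i\in I}V_i\prod_{i\notin I}W_i$ yields the claim for $w:=\prod_{i}V_i^{2k+1}W_i$. Finally, $\|w\|_1\leq(1+\Gamma^2/\delta^2)^{(2k+2)mJ}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\leavevmode
\begin{enumerate}
\item \emph{A uniform Krivine--Stengle identity.} Consider the tuples $(\vg,h,\rho,\delta)$ with $\vg$ admissible, $h\in\R[\bX]_r$, $\|h\|_1\leq\Gamma$, $\rho\in[0,\Gamma]$ and $\delta\in[0,\frac12]$. Let $\Theta$ consist of those for which $|h(\vx)|\leq\rho$ whenever $g_i(\vx)+\delta>0$ for all $i$. This set is bounded, and it is semialgebraic by quantifier elimination. It is closed, because a point $\vx$ that violates the condition also violates it for nearby tuples. By the finiteness theorem, $\Theta$ is a finite union of compact sets, each defined by non-strict polynomial inequalities.

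Regard $G:=\delta(\rho^2-h^2)$ as a polynomial in $\bX$, in $\rho,\delta$ and in the coefficients of $\vg$ and $h$. It is non-negative whenever the tuple lies in $\Theta$ and $g_i+\delta/2\geq0$ for all $i$; for $\delta=0$ this is trivial. Apply the Krivine--Stengle theorem once for each of the finitely many pieces, and specialize to the given tuple. The polynomials defining its piece become non-negative constants. We obtain
\[
\tau_1G=G^{2k}+\tau_2 ,
\]
where $\tau_1,\tau_2$ are sums of terms $\sigma_I\prod_{i\in I}(g_i+\delta/2)$ with $\sigma_I\in\Sigma$. Here $k\geq1$, the degrees of the $\sigma_I$ and, by compactness, $\|\tau_1\|_1$ are bounded by constants.

\item \emph{Testing with a Chebyshev polynomial.} Take $w$ from Lemma~\ref{lem:weight} for $\delta/2$. Then $w\tau_1,w\tau_2\in\cQ_{C\log(1/\delta)}(\vg)$. Let $H:=h/\rho$ and $N:=\lfloor d/(4r)\rfloor$, so that $G=\delta\rho^2(1-H^2)$ and $\deg(T_N(H)^2)\leq d/2$. We have $d\geq C_0\log(1/\delta)$. If $C_0$ is large, then $N\geq d/(8r)$ and all certificates below have degree at most $d$. We get
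\[
L\big(G^{2k}T_N(H)^2\big)\leq L\big(wG^{2k}T_N(H)^2\big)\leq L\big(w\tau_1G\,T_N(H)^2\big)\leq\delta\rho^2L(w\tau_1).
\]
The three steps use $w-1\in\Sigma$, the certificate for $w\tau_2$, and the certificate for $w\tau_1$ together with $(1-t^2)T_N(t)^2\leq1$ on $\R$. Now $L(w\tau_1)\leq\|w\|_1\|\tau_1\|_1$ and $\delta\rho^2\geq\delta^3$. Hence
\begin{equation}\label{eq:cheb}
L\big((H^2-1)^{2k}T_N(H)^2\big)\leq\exp\big(C_1\log^2(1/\delta)\big).
\end{equation}

\item \emph{Removing the Chebyshev polynomial.} For every $\lambda>0$ and $t\in\R$,
\[
\frac{t^2-1}{\sinh^2\lambda}\leq1+4\lambda^{-4k}e^{-2N\lambda}(t^2-1)^{2k}T_N(t)^2 .
\]
This is clear for $|t|\leq\cosh\lambda$. Otherwise the left-hand side exceeds $1$ and is at most its $2k$-th power, while $\sinh\lambda\geq\lambda$ and $T_N(t)^2\geq e^{2N\lambda}/4$.

Take $\lambda:=C_2\log^2(1/\delta)/N$. If $C_2$ is large, then $\lambda\geq1/d\geq\delta$ and
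\[
4\lambda^{-4k}e^{-2N\lambda}\exp\big(C_1\log^2(1/\delta)\big)\leq1 .
\]
Substitute $t=H$, apply $L$ and use \eqref{eq:cheb}. This gives $L(H^2)\leq1+2\sinh^2\lambda=\cosh(2\lambda)$. The constants $C_1,C_2$ do not depend on $C_0$, so we may take $C_0\geq16rC_2$.\qedhere
\end{enumerate}
\end{proof}

\section{An approximate partition of unity by squares}

Squared polynomial kernels are a familiar tool in the analysis of the hierarchy, see for instance~\cite{GKV}. We need a version whose error is small in the coefficient norm.

\begin{lem}\label{lem:partition}
For large $d$ there are finitely many $\psi_j\in\R[\bX]_{d/8}$ and $\vz_j\in\R^n$ with
\[
\Big\|1-\sum_j\psi_j^2\Big\|_1\leq\frac{C}{d^2}\qquad\text{and}\qquad\Big\|\sum_j\psi_j^2\,\|\bX-\vz_j\|^2\Big\|_1\leq\frac{C}{d^2},
\]
where $C$ depends only on $n$.
\end{lem}

\begin{proof}
Let $\Psi$ be a real function with $\int\Psi^2=1$ whose Fourier transform is smooth and supported in the unit ball. By the Paley--Wiener theorem, $\Psi$ is entire and $|\Psi(\vz)|\leq C(1+\|\vz\|)^{-n-1}e^{\|\mathrm{Im}\,\vz\|}$ on $\mathbb C^n$. Let $N:=\lfloor d/(240n)\rfloor$. For $\vj\in\Z^n$ put $\Psi_\vj(\vx):=\Psi(N\vx-\vj)$ and $\vz_\vj:=\vj/N$. The Fourier transforms of $\Psi^2$ and $\|\vx\|^2\Psi^2$ are supported in the ball of radius $2<2\pi$. Poisson summation therefore gives, for $\vx\in\R^n$,
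\begin{equation}\label{eq:poisson}
\sum_\vj\Psi_\vj(\vx)^2=1,\qquad\sum_\vj\Psi_\vj(\vx)^2\|\vx-\vz_\vj\|^2=\frac1{N^2}\int\|\vz\|^2\Psi(\vz)^2\od\vz .
\end{equation}
On the complex polydisc of radius $2$ we have $|\Psi_\vj|\leq R_\vj:=Ce^{3nN}(1+\|\vj\|)^{-n-1}$. So the Taylor coefficient of $\Psi_\vj$ of index $\ba$ is at most $R_\vj2^{-|\ba|}$ in absolute value. Let $\psi_\vj$ be the Taylor polynomial of degree $30nN\leq d/8$. Then $\|\Psi_\vj\|_1\leq2^nR_\vj$ and $\|\Psi_\vj-\psi_\vj\|_1\leq3^n(3/4)^{30nN}R_\vj$. Hence
\[
\|\Psi_\vj^2-\psi_\vj^2\|_1\leq Ce^{-N}(1+\|\vj\|)^{-2n-2}.
\]
The coefficient norm of $\|\bX-\vz_\vj\|^2$ is at most $C(1+\|\vj\|)^2$, and $\sum_\vj(1+\|\vj\|)^{-2n}<\infty$. Thus both series in \eqref{eq:poisson} converge absolutely in $\|\cdot\|_1$, and \eqref{eq:poisson} holds as a pair of identities of power series. Replacing $\Psi_\vj$ by $\psi_\vj$ changes each series by at most $Ce^{-N}$ in $\|\cdot\|_1$. Keeping a sufficiently large finite set of indices changes it by at most a further $d^{-2}$.
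\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AH} A.~A. Ahmadi and G.~Hall. On the construction of converging hierarchies for polynomial optimization based on certificates of global positivity. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{BM} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.}, 200, 2023.
\bibitem{BM2} L.~Baldi and B.~Mourrain. Exact moment representation in polynomial optimization. arXiv:2012.14652.
\bibitem{BKS} B.~Barak, P.~Kothari and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In \emph{Proc. STOC}, 2017.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Fri} J.~Friedrich. A note on the two-dimensional moment problem. \emph{Math. Nachr.}, 121, 1985.
\bibitem{GM} L.~Gamertsfelder and B.~Mourrain. The effective countable generalized moment problem. arXiv:2501.09385, 2025.
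\bibitem{GKV} S.~Gribling, E.~de Klerk and J.~C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.
\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C. Vera and L.~F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.
\bibitem{HL} D.~Henrion and J.~B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In \emph{Positive Polynomials in Control}. Springer, 2005.
\bibitem{JP} T.~Jacobi and A.~Prestel. Distinguished representations of strictly positive polynomials. \emph{J. Reine Angew. Math.}, 532, 2001.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem{LLR} J.~B. Lasserre, M.~Laurent and P.~Rostalski. Semidefinite characterization and computation of zero-dimensional real radical ideals. \emph{Found. Comput. Math.}, 8, 2008.
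\bibitem{New} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{Nie} J.~Nie. Certifying convergence of Lasserre's hierarchy via flat truncation. \emph{Math. Program.}, 142, 2013.
\bibitem{Par} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, Caltech, 2000.
\bibitem{Put} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42, 1993.
\bibitem{Sch} C.~Schlosser. Convergence rate for linear minimizer-estimators in the moment-sum-of-squares hierarchy. arXiv:2502.18370, 2025.
\bibitem{Schw} M.~Schweighofer. Optimization of polynomials on compact semialgebraic sets. \emph{SIAM J. Optim.}, 15, 2005.
\bibitem{TB} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
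\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
\end{thebibliography}

\end{document}
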